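\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\wid}{\mathsf{w}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\kde}{kde}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\title{Optimal Coresets for Radial Positive Definite Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that kernel density estimates for every continuous, radial, positive definite kernel on $\R^d$, $d\ge2$, have $\eps$-coresets of size
\[
O\Big(\frac1\eps\sqrt{d\log d+\frac1d\log\frac1\eps}\Big).
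\]
The constant is absolute, and nothing is assumed about smoothness, decay or bandwidth. If the kernel remains positive definite in $\R^{d+1}$, the second term under the root can be dropped. We prove that both bounds are optimal, in $d$ and $\eps$ simultaneously, for all $\eps\le d^{-Cd}$. In particular, the optimal size for the sinc kernel is $\Theta(1/\eps)$ in the plane but $\Theta(\sqrt{\log(1/\eps)}/\eps)$ in $\R^3$. This refutes the general form of the $O(\sqrt d/\eps)$ conjecture of Phillips and Tai. Without radial symmetry, we show that their bound $O(\min\{\sqrt{d\log(1/\eps)}/\eps,\,1/\eps^2\})$ is optimal under their hypotheses, for every $d$ and $\eps$.
\end{abstract}

\section{Introduction}

A kernel density estimate turns a finite set $P\subset\R^d$ and a kernel $K$ into the function $\kde_P(x)=\frac1{|P|}\sum_{p\in P}K(x,p)$. It is a basic tool of nonparametric statistics and machine learning, and the cost of storing or evaluating it grows with $|P|$. One therefore looks for a small subset $Q\subset P$ with
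\[
\|\kde_P-\kde_Q\|_\infty=\sup_{x\in\R^d}|\kde_P(x)-\kde_Q(x)|\le\eps .
\]
Such a subset is an \emph{$\eps$-KDE coreset}. A \emph{weighted} coreset may replace $\kde_Q$ by $\sum_{q\in Q}\beta_qK(\cdot,q)$ with arbitrary real $\beta_q$. All our upper bounds are unweighted, and all our lower bounds allow weights.

Phillips and Tai~\cite{PT} obtained size $O(\sqrt{d\log(1/\eps)}/\eps)$ for a broad class of positive definite kernels, and a lower bound of $\Omega(\sqrt d/\eps)$ for radial ones when $d\le1/\eps^2$. They conjectured that the logarithm can be removed, at least for well-behaved kernels such as the Gaussian. In this paper we determine how much of the logarithm is really there, both for their class and for the class of all radial positive definite kernels.

\subsection{Background on Kernels and Discrepancy}

Throughout, $c,C,C_0,\dots$ are positive absolute constants, as are the constants in $O$, $\Omega$ and $\Theta$. We take $0<\eps<1/2$. The \emph{spectrum} of a function is the support of its Fourier transform, where $e^{i\ip\xi x}$ has frequency $\xi$. The unit ball of $\R^m$ has volume $V_m\le(2\pi e/m)^{m/2}$.

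\paragraph{Positive definite kernels.}
We call $K$ positive definite if all its Gram matrices are positive semidefinite, and we normalize $K(x,x)=1$. Equivalently, $K(x,y)=\ip{\phi(x)}{\phi(y)}$ for unit vectors $\phi(x)$ in a Hilbert space. As in~\cite{PT}, $K$ is \emph{$C_K$-Lipschitz} if $|K(x,z)-K(y,z)|\le C_K\|x-y\|$. It has \emph{$c_K$-bounded influence} if $\|x-y\|_\infty>\delta^{-c_K}$ implies $|K(x,y)|<\delta$, for every $\delta>0$.

\paragraph{Radial kernels.}
For $D\ge d$, let $\Rad(d,D)$ be the class of kernels $K(x,y)=\kappa(\|x-y\|)$ on $\R^d$ such that $\kappa$ is continuous, $\kappa(0)=1$, and the same formula gives a positive definite kernel on $\R^D$. Thus $\Rad(d,d)$ consists of all continuous shift- and rotation-invariant positive definite kernels on $\R^d$.

Let $\theta$ be uniform on the unit sphere of $\R^D$, and put $\Psi_D(r)=\E\cos(r\theta_1)$. We call $\Psi_D(\|x-y\|)$ the \emph{Bessel kernel}. The case $\Psi_3(r)=\sin(r)/r$ is the sinc kernel. By Schoenberg's theorem~\cite{Sch}, $K\in\Rad(d,D)$ exactly when $\kappa(r)=\E\,\Psi_D(sr)$ for some random variable $s\ge0$.

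The density of $\theta_1$ is $c_D(1-t^2)^{(D-3)/2}$ with $c_D\le\sqrt D$. So every interval $I$ satisfies
\begin{equation}\label{eq:interval}
\Pr[\theta_1\in I]\le\sqrt D\,|I|\quad(D\ge3),\qquad \Pr[\theta_1\in I]\le C\sqrt{D|I|}\quad(D\ge2).
\end{equation}

\paragraph{Discrepancy.}
The discrepancy of a coloring $\chi:P\to\{-1,+1\}$ is $\sup_x|\sum_p\chi(p)K(x,p)|$. Repeatedly keeping one class of a low-discrepancy coloring yields a coreset. For a matrix $A$, let $\disc(A)$ be the minimum of $\|A\chi\|_\infty$ over sign vectors $\chi$. Let $\gamma_2(A)$ be the least $\gamma$ such that $A=\gamma UV$, where the rows of $U$ and the columns of $V$ have Euclidean norm at most $1$. Banaszczyk's theorem~\cite{Ban} gives $\disc(A)=O(\gamma_2(A)\sqrt{\log 2m})$ for a matrix with $m$ rows~\cite{MNT}. This is the origin of the logarithm in~\cite{PT}.

\subsection{Known Results on Coreset Size}

\begin{table}[h]
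\centering
\begin{tabular}{lll}
\hline
Paper & Coreset size & Restrictions\\ \hline
Lopez-Paz et al.~\cite{LP} & $1/\eps^2$ & positive definite\\
Phillips~\cite{Phi} & $(\sqrt{\log(1/\eps)}/\eps)^{2d/(d+2)}$ & Lipschitz, decaying; $d$ constant\\
Phillips and Tai~\cite{PT} & $\sqrt{d\log(1/\eps)}/\eps$ & pos.\ def., Lipschitz, bounded influence\\
Karnin and Liberty~\cite{KL} & $\sqrt d/\eps$ & analytic; bounded data and queries\\
Tai~\cite{Tai} & $1/\eps$ & Gaussian; $d$ constant\\
Bozzai and Rothvoss~\cite{BR} & $\sqrt{d\log\log(1/\eps)}/\eps$ & Gaussian, Laplace; bounded data\\
Bozzai and Rothvoss~\cite{BR} & $\sqrt{\log\log(1/\eps)}/\eps$ & Laplace; $d$ constant\\ \hline
\end{tabular}
\caption{Earlier upper bounds.}\label{tbl:known}
\end{table}

\paragraph{Upper bounds.}
Table~\ref{tbl:known} lists the closest results. Each improvement on~\cite{PT} listed there uses rapid decay of the kernel or a bounded domain, and none applies to the sinc kernel on $\R^d$. Cohen~\cite{Coh} observed that Tai's bound transfers to kernels that are restrictions of the Gaussian.

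\paragraph{Lower bounds.}
Widely spaced points give $\Omega(1/\eps)$ for kernels that vanish at infinity~\cite{Phi}. Widely spaced simplices give $\Omega(\min\{\sqrt d/\eps,1/\eps^2\})$ for the usual radial kernels~\cite{PT}. We know of no published lower bound exceeding $\sqrt d/\eps$ for any kernel in the class of~\cite{PT}.

\subsection{Our Results}

\begin{table}[h]
\centering
\begin{tabular}{llll}
\hline
Kernels & Worst-case size, $\Theta(\cdot)$ & Upper & Lower\\ \hline
$\Rad(d,d)$, $d\ge2$ & $\frac1\eps\sqrt{d\log d+\frac1d\log\frac1\eps}$ & Cor.~\ref{cor:upper} & Thm.~\ref{thm:lower}$^\star$\\[3pt]
$\Rad(d,d+1)$, $d\ge2$ & $\frac1\eps\sqrt{d\log d}$ & Cor.~\ref{cor:upper} & Thm.~\ref{thm:lower}$^\star$\\[3pt]
pos.\ def., Lipschitz, bounded influence & $\min\{\frac1\eps\sqrt{d\log\frac1\eps},\frac1{\eps^2}\}$ & \cite{PT,LP} & Thm.~\ref{thm:general}\\[3pt] \hline
\end{tabular}
\caption{Tight bounds. ($\star$) These lower bounds are for $\eps\le d^{-Cd}$.}\label{tbl:new}
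\end{table}

Table~\ref{tbl:new} summarizes the results. The upper bounds of Section~\ref{sec:upper} hold for every $\eps$ and are uniform over the whole class. The lower bounds of Section~\ref{sec:lower} show that $O(\sqrt d/\eps)$ fails for radial kernels in two ways. A factor $\sqrt{\log(1/\eps)}$ is needed in every fixed dimension $d\ge2$. One spare dimension of positive definiteness removes that factor, but a factor $\sqrt{\log d}$ remains. For $\eps>d^{-Cd}$, the smaller of our bound and $1/\eps^2$ is within $O(\sqrt{\log d})$ of the lower bound of~\cite{PT}. Section~\ref{sec:general} shows that the entire logarithm is needed when radial symmetry is dropped.

Our upper bounds are existence statements. Our lower bounds do not apply to the Gaussian kernel, and we do not decide that special case of the conjecture here.

\paragraph{Our approach and its sources.}
The upper bound uses the theorem with which Guo, Fang and Lu~\cite{GFL} proved the Koml\'os conjecture. We verify its hypothesis through Fisher information, an idea that they credit to Smirnov and Vershynin. This lets us replace the number of rows in the $\gamma_2$ bound by a column norm. (Ercan~\cite{Erc} combines the same method with Gaussian comparison in a different way.) A radial kernel can mix arbitrarily many length scales. We separate them by pairing the points, as Phillips~\cite{Phi} did for a single scale, so that each pair matters only in a few blocks of scales.

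For the lower bound we test a density estimate against $\sinh(\tau G)$, where $G$ is the Gaussian field with covariance $K$. This is a Gaussian analogue of a Riesz product. Test functions with an almost linear response also drive the recent lower bounds for Tusn\'ady's problem~\cite{Wen}. Here the nonlinear part of the test function is negligible because a sum of three or more random unit vectors is rarely a unit vector.

\section{Upper Bound for Radial Kernels}\label{sec:upper}

We first prove a balancing lemma for matrices, and then decompose a radial kernel into matrices to which it applies. In this section $d\ge2$.

\begin{lemma}[Guo, Fang and Lu {\cite[Corollary 2.3]{GFL}}]\label{lem:gfl}
Let $\mathcal B\subset\R^n$ be a nonempty, bounded, open, convex set with $\mathcal B=-\mathcal B$. Suppose that a $C^1$ probability density $\rho$ vanishes outside $\mathcal B$ and satisfies $\int|\partial_u\rho|\le\|u\|$ for all $u$. Then any finitely many vectors of norm at most $1/3$ have a signed sum in $\mathcal B$.
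\end{lemma}

\begin{lemma}\label{lem:balance}
Let $M$ be an $n\times n$ positive semidefinite matrix with diagonal entries at most $1$. Let $a_r\in\R^n$ and $t_r\ge1$ be countably many vectors and thresholds such that $a_ra_r^T\preceq M$ for all $r$, and $\sum_ra_{r,i}^2e^{-t_r^2/2}\le1$ for all $i$. Then some $\chi\in\{-1,+1\}^n$ satisfies $|\ip{a_r}\chi|\le80t_r$ for all $r$.
\end{lemma}

\begin{proof}
There are finitely many sign vectors, so it suffices to treat finitely many $r$. Replace $M$ by $M+I$ and add the standard basis vectors, with threshold $1$. The diagonal entries and the sums are now at most $2$, and the set $\mathcal B=\{y:|\ip{a_r}y|<t_r+1\text{ for all }r\}$ is bounded.

Let $h_t(s)=\big(1-(|s|-t)_+^3\big)_+^3$. This function is even and $C^2$, and equals $1$ on $[-t,t]$. On $|s|<t+1$ put $\psi_t=-\log h_t$. With $v=(|s|-t)_+$ we have
\[
\psi_t''h_t=18v(1-v^3)^2+27v^4(1-v^3)\in[0,45].
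\]
In particular $h_t$ is log-concave. Let $Y$ have the $C^2$ density
\[
\rho(y)\propto e^{-y^TMy/2}\prod_rh_{t_r}(\ip{a_r}y),
\]
and let $J=\int_{\mathcal B}\nabla\rho\,\nabla\rho^T/\rho$. On $\mathcal B$ we have $(\partial_i\rho)^2/\rho=\partial_i^2\rho-\rho\,\partial_i^2\log\rho$, and $\int\partial_i^2\rho=0$. Hence
\[
J_{ii}=M_{ii}+\sum_ra_{r,i}^2\,\E\,\psi_{t_r}''(\ip{a_r}Y).
\]

Fix $r$ with $a_r\ne0$, and write $s=\ip{a_r}y$. Since $M-a_ra_r^T\succeq0$, the density $\rho$ is $h_{t_r}(s)e^{-s^2/2}$ times an even log-concave function of $y$. Marginals of log-concave functions are log-concave by Pr\'ekopa's theorem. So $\ip{a_r}Y$ has density $h_{t_r}(s)e^{-s^2/2}q(s)$, where $q$ is even and log-concave, and therefore nonincreasing in $|s|$. Integrating over $[-1,1]$ gives $2e^{-1/2}q(1)\le1$. As $\psi_{t_r}''$ vanishes on $[-t_r,t_r]$,
\[
\E\,\psi_{t_r}''(\ip{a_r}Y)\le2\cdot45\,e^{-t_r^2/2}q(1)\le75\,e^{-t_r^2/2}.
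\]
Thus $J_{ii}\le152$.

The matrix $J$ is nonsingular because $\rho$ has compact support, and Cauchy--Schwarz gives $\int|\partial_u\rho|\le\sqrt{u^TJu}$. Apply Lemma~\ref{lem:gfl}, in the coordinates $J^{1/2}y$, to the vectors $e_i/40$. We obtain signs with $\chi/40\in\mathcal B$.
\end{proof}

\begin{lemma}\label{lem:matrices}
Let $A_{j,b}$ be countably many matrices with $n$ columns. Suppose that $\gamma_2(A_{j,b})\le\Gamma_j$ and that every column of $A_{j,b}$ has norm at most $L_j$. Suppose also that, for each fixed $j$, the matrices $A_{j,b}$ have pairwise disjoint sets of nonzero columns. If $w_j>0$ and $\sum_jw_j^2\le1$, then a single sign vector $\chi$ satisfies
\[
\|A_{j,b}\chi\|_\infty\le160\,\frac{\Gamma_j}{w_j}\sqrt{\log(2+L_j/\Gamma_j)}\qquad\text{for all }j,b.
\]
\end{lemma}

\begin{proof}
Factor $A_{j,b}=\Gamma_jU_{j,b}V_{j,b}$ as in the definition of $\gamma_2$, with a zero column in $V_{j,b}$ wherever $A_{j,b}$ has one. The matrix $M=\sum_{j,b}w_j^2V_{j,b}^TV_{j,b}$ has diagonal entries at most $1$. Every row $a$ of $(w_j/\Gamma_j)A_{j,b}$ satisfies $aa^T\preceq M$. Give this row the threshold $2\sqrt{\log(2+L_j/\Gamma_j)}$. For each column, the sum in Lemma~\ref{lem:balance} is then at most $\sum_jw_j^2(L_j/\Gamma_j)^2(2+L_j/\Gamma_j)^{-2}\le1$.
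\end{proof}

For a single matrix with column norms at most $L$, this reads
\[
\disc(A)=O\Big(\gamma_2(A)\sqrt{\log(2+L/\gamma_2(A))}\Big).
\]

\paragraph{The structure of radial kernels.}
For $R\in[1,\infty]$ and a large constant $C_0$, define the envelope
\[
E_R(r)=d^{C_0d}(1+r)^{1-d}(1+r/R)^{-2}.
\]
An \emph{$R$-atom} is a function $\Phi(x)=\E\cos\ip\xi x$ on $\R^d$, with $\xi$ a random vector of norm at most $1$, such that $\Phi(x)^2\le E_R(\|x\|)$. An \emph{$R$-mixture} is a function $k(x)=\E\,\Phi(sx)$, where the scale $s>0$ and the $R$-atom $\Phi$ are random.

\begin{lemma}\label{lem:mixture}
Let $K(x,y)=\kappa(\|x-y\|)$.
\begin{enumerate}
\item[(a)] If $K\in\Rad(d,d)$, then $\kappa(\|x\|)=m_0+m_1k_1(x)$, where $0\le m_1\le1$ and $k_1$ is an $\infty$-mixture.
\item[(b)] If $K\in\Rad(d,d+1)$, then $\kappa(\|x\|)=m_0+\sum_{i\ge1}m_ik_i(x)$, where $0\le m_i\le C2^{-i}$ and $k_i$ is a $d^{4i}$-mixture.
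\end{enumerate}
\end{lemma}

\begin{proof}
In $\Psi_D(r)=c_D\int_{-1}^1e^{irt}(1-t^2)^{(D-3)/2}dt$, move the contour to the two vertical rays above $\pm1$. This gives
\[
|\Psi_D(r)|\le2c_D\int_0^\infty e^{-ru}\big(u\sqrt{4+u^2}\big)^{(D-3)/2}du .
\]
Let $r\ge1$. The integral is at most $Cr^{-1/2}$ if $D=2$, and at most $r^{(1-D)/2}\int_0^\infty e^{-v}(2+v)^{D-3}dv$ if $D\ge3$. Together with $|\Psi_D|\le1$, this shows
\begin{equation}\label{eq:decay}
\Psi_D(r)^2\le D^{CD}(1+r)^{1-D}\qquad(D\ge2,\ r\ge0).
\end{equation}
So $\Psi_d(\|x\|)$ is an $\infty$-atom, and (a) follows from Schoenberg's theorem with $m_0=\Pr[s=0]$.

For (b), write $\Psi_{d+1}(\|x\|)=\E\cos\ip\xi x$, where $\xi$ consists of the first $d$ coordinates of a uniform unit vector $\theta\in\R^{d+1}$. The density of $\xi$ on the unit ball is proportional to $(1-\|\xi\|^2)^{-1/2}$, whose superlevel sets are shells. Hence $\xi$ can be sampled by drawing a random $\delta\in(0,1]$, and then a uniform point of the shell $1-\delta\le\|\xi\|\le1$.

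Let $\Phi_\delta$ be the characteristic function of the uniform distribution on this shell, and let $r=\|x\|$. We bound it in two ways. First, $\Phi_\delta(x)=\E\,\Psi_d(\|\xi\|r)$, and on the shell $\E\|\xi\|^{1-d}=d\delta/(1-(1-\delta)^d)\le d$. So \eqref{eq:decay} gives $\Phi_\delta(x)^2\le d^{Cd}(1+r)^{1-d}$. Second, the uniform distribution on the unit ball has characteristic function $\Psi_{d+2}(r)$, so
\[
\Phi_\delta(x)=\frac{\Psi_{d+2}(r)-(1-\delta)^d\,\Psi_{d+2}((1-\delta)r)}{1-(1-\delta)^d}.
\]
Now \eqref{eq:decay} gives $\Phi_\delta(x)^2\le d^{Cd}\delta^{-2}(1+r)^{-1-d}$. The two bounds show that $\Phi_\delta$ is a $(1/\delta)$-atom.

By Schoenberg's theorem, $\kappa(\|x\|)=\E\,\Phi_\delta(sx)$. Let $m_i$ be the probability that $s>0$ and $d^{-4i}<\delta\le d^{-4(i-1)}$, and let $k_i$ be the conditional expectation on this event. The event forces $\theta_{d+1}^2\le2d^{-4(i-1)}$. For $i\ge2$, \eqref{eq:interval} therefore gives $m_i\le C\sqrt d\,d^{-2(i-1)}\le C'2^{-i}$.
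\end{proof}

\begin{lemma}\label{lem:packing}
Let $x_1,\dots,x_N\in\R^d$ have pairwise distances at least $\ell$, and be listed by increasing norm. Then
\[
\sum_{j\ge2}E_R(\|x_j\|)\le d^{C_0d+1}(4/\ell)^{d-1}\min\{N^{1/d},\,4R/\ell\}.
\]
\end{lemma}

\begin{proof}
For $j\ge2$ we have $\|x_j\|\ge\ell/2$. Comparing volumes gives $j\le(1+2\|x_j\|/\ell)^d\le(4\|x_j\|/\ell)^d$. Bound the sum by an integral over $j\in[0,N]$ and substitute $j=u^d$. The result is at most $d^{C_0d+1}(4/\ell)^{d-1}\int_0^{N^{1/d}}(1+\ell u/(4R))^{-2}du$.
\end{proof}

\paragraph{Separating the scales.}
Let $|P|=n$ be even. Match $P$ greedily, by repeatedly removing a closest pair. Write $p_e,q_e$ for the endpoints of an edge $e$, and $\ell_e$ for its length. For every $\ell$, the endpoints of all edges of length at least $\ell$ are pairwise at least $\ell$ apart. A sign vector $y$ on the edges defines the balanced coloring $\chi(p_e)=y_e$, $\chi(q_e)=-y_e$. Put
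\[
f_{k,y}(x)=\sum_ey_e\big(k(x-p_e)-k(x-q_e)\big).
\]

\begin{lemma}\label{lem:scales}
Let $k$ be an $R$-mixture and let $\varrho=\min\{R,n^{1/d}\}$. There are matrices $A_{g,b}$ $(g,b\in\Z)$, with columns indexed by the edges, such that:
\begin{enumerate}
\item[(i)] for each fixed $g$, their sets of nonzero columns are pairwise disjoint;
\item[(ii)] $\gamma_2(A_{g,b})\le4\cdot2^{-|g|}$, and every column has norm at most $d^{Cd}\varrho^C$;
\item[(iii)] $\|f_{k,y}\|_\infty\le4+2\sum_g\sup_b\|A_{g,b}y\|_\infty$ for every sign vector $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B=d^{C_1}\varrho^{1/(d-1)}$, with $C_1$ so large that $B\ge2$ and
\begin{equation}\label{eq:B}
B^{d-1}\ge32\,d^{C_0d+1}4^{d-1}\varrho .
\end{equation}
Note that $B^d\le d^{C_1d}\varrho^2$. Conditioning on the events $B^b<s\le B^{b+1}$ writes $k$ as a convex combination of functions $k_b$. We call $b$ a \emph{block}, and assign zero matrices to blocks of probability zero. An edge $e$ has \emph{gap} $g$ in block $b$ if $B^g\le B^b\ell_e<B^{g+1}$. Only these edges will have nonzero columns in $A_{g,b}$, which gives (i).

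Fix $b$, and rescale space by $B^b$. Then $k_b(x)^2\le E_R(\|x\|)$, the spectrum of $k_b$ lies in the ball of radius $B$, and gap $g$ means $B^g\le\ell_e<B^{g+1}$. Write $f=f_{k_b,y}$.

\emph{The rows.} By Bernstein's inequality, $f$ is Lipschitz with constant $B\|f\|_\infty$. Every point is within $1/(2B)$ of the grid $(B\sqrt d)^{-1}\Z^d$. So $\|f\|_\infty$ is at most twice the supremum of $|f|$ on the grid. Let $X$ be the set of grid points within distance $r_0=(d^{C_0d}n^2)^{1/(d-1)}$ of $P$. Beyond distance $r_0$ we have $|k_b|\le1/n$, so $|f|\le1$ at all other grid points. Index the rows of $A_{g,b}$ by $x\in X$. For an edge $e$ of gap $g$, start with the entry $k_b(x-p_e)-k_b(x-q_e)$. Some terms will be deleted below.

\emph{The column norms.} We have $|X|\le n(3r_0B\sqrt d)^d$, and hence $|X|^{1/d}\le d^CBn^{5/d}$. Lemma~\ref{lem:packing} with $\ell=1/(B\sqrt d)$ gives, for every $p$,
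\[
\sum_{x\in X}k_b(x-p)^2\le d^{Cd}B^d\min\{n^{5/d},R\}\le d^{C'd}\varrho^7 .
\]
This bounds the column norms, whether or not terms are deleted.

\emph{Short edges, $g\le0$.} Write $k_b(x-p)=\ip{\phi(x)}{\phi(p)}$ with unit vectors. Then
\[
\|\phi(p_e)-\phi(q_e)\|=\sqrt{2-2k_b(p_e-q_e)}\le\min\{2,B\ell_e\}\le\min\{2,B^{g+2}\}\le4\cdot2^g,
\]
which is the required bound on $\gamma_2(A_{g,b})$.

\emph{Long edges, $g\ge1$.} The endpoints of the edges of gap $g$ are $B^g$-separated. If there are any, let $z_g(x)$ be one nearest to $x$, and delete its term from row $x$. By Lemma~\ref{lem:packing} and \eqref{eq:B}, the squared norm of the row is now at most
\[
2\,d^{C_0d+1}(4/B^g)^{d-1}\cdot4\varrho\le4^{-g}.
\]
Factoring with $V=I$ gives $\gamma_2(A_{g,b})\le2^{-g}$. This proves (ii).

\emph{The deleted terms.} Fix $x$ and $j\ge1$. The points $z_g(x)$ with $g\ge j$ are $B^j$-separated, so at most one of them is closer than $B^j/2$ to $x$. Hence at most $j$ of all the points $z_g(x)$ are that close. Listing them by distance from $x$ and using \eqref{eq:B}, we get
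\[
\sum_{g\ge1}|k_b(x-z_g(x))|\le1+\sum_{j\ge1}\sqrt{E_R(B^j/2)}\le2 .
\]
Therefore $\|f_{k_b,y}\|_\infty\le4+2\sum_g\|A_{g,b}y\|_\infty$. Averaging over the blocks gives (iii).
\end{proof}

\begin{theorem}\label{thm:upper}
Let $d\ge2$ and $K\in\Rad(d,d)$. Every set $P\subset\R^d$ of even size $n$ has a coloring with two classes of equal size and discrepancy $O\big(\sqrt{d\log d+(\log n)/d}\big)$. If $K\in\Rad(d,d+1)$, the bound improves to $O(\sqrt{d\log d})$.
\end{theorem}

\begin{proof}
Decompose the kernel by Lemma~\ref{lem:mixture}. The constant $m_0$ cancels on every edge. Apply Lemma~\ref{lem:scales} to each $k_i$, always with the same matching. The parameter is $\varrho_1=n^{1/d}$ in case (a), and $\varrho_i\le d^{4i}$ in case (b). Now apply Lemma~\ref{lem:matrices} to all the resulting matrices, with $j=(i,g)$ and $w_j=c/(i(1+|g|))$. The discrepancy of the coloring obtained is at most
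\[
\sum_{i\ge1}m_i\|f_{k_i,y}\|_\infty\le C\sum_{i\ge1}i\,m_i\sum_{g\in\Z}(1+|g|)\,2^{-|g|}\sqrt{d\log d+\log\varrho_i+|g|}.
\]
Both claims follow by summing these geometrically decaying series.
\end{proof}

\begin{corollary}\label{cor:upper}
Let $d\ge2$ and $K\in\Rad(d,d)$. Every finite $P\subset\R^d$ has an $\eps$-KDE coreset of size $O\big(\frac1\eps\sqrt{d\log d+\frac1d\log\frac1\eps}\big)$. If $K\in\Rad(d,d+1)$, it has one of size $O(\frac1\eps\sqrt{d\log d})$.
\end{corollary}

\begin{proof}
Let $\Delta(n)$ be the square root in the relevant bound of Theorem~\ref{thm:upper}, and let $s=\lceil C'\Delta(1/\eps)/\eps\rceil$. While the current set has $n\ge2s$ points, discard one point if $n$ is odd, color the rest, and keep one color class. Such a step changes the estimate by at most $C\Delta(n)/n$, a quantity that decreases with $n$. The $j$th step from the end has $n\ge2^js$, and $\Delta(2^js)\le\Delta(s)+\sqrt j$. So the total error is $O(\Delta(s)/s)$. Since $\Delta(s)^2\le\Delta(1/\eps)^2+\log(2C'\Delta(1/\eps))$, the error is at most $\eps$ when $C'$ is large.
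\end{proof}

\section{Lower Bound for Radial Kernels}\label{sec:lower}

In this section $d\ge2$, $k(x)=\Psi_d(\|x\|)$ and $K(x,y)=k(x-y)$. Let $G$ be a continuous centered Gaussian field on $\R^d$ with covariance $K$. To a probability measure $\nu$ on $\R^d$ we attach two objects.
\begin{itemize}
\item The operator $T$ on $L^2(\nu)$ with kernel $K$. It is positive semidefinite with trace $1$. Its eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$.
\item The \emph{width} $\wid(\nu)=\E\sup_{f\in\mathcal F_\nu}\int fG\,d\nu$. Here $\mathcal F_\nu$ is the set of finite linear combinations $f$ of translates of $k$ that satisfy $|f|\le1$ on $\supp\nu$.
\end{itemize}
We first show that many large eigenvalues and a small width force large coresets. Then we construct measures with both properties.

\begin{lemma}\label{lem:criterion}
Suppose that $\lambda_N\ge a/N$ for some $N\ge4$ and $a>0$. Suppose that every nonempty finite $P\subset\supp\nu$ has a weighted coreset of size at most $N/800$ whose error on $\supp\nu$ is at most $\eps$. Then $\eps\ge c\,a^{3/2}/(N\wid(\nu))$.
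\end{lemma}

\begin{proof}
We use the restricted invertibility theorem in the form of Spielman and Srivastava~\cite[Theorem 2]{SS}. It states that if $\sum_{i=1}^Mv_iv_i^T=I_N$, then some $n=\lfloor N/4\rfloor$ of the $v_i$ satisfy $\|\sum y_iv_i\|^2\ge\frac N{4M}\|y\|^2$ for all $y\in\R^n$.

Write $K(x,y)=\ip{\phi(x)}{\phi(y)}$. The operator $S=\int\phi\otimes\phi\,d\nu$ has the same nonzero eigenvalues as $T$. Let $\Pi$ project onto its top $N$ eigenvectors, and put $\psi(p)=S^{-1/2}\Pi\phi(p)$. Then $\int\psi\psi^Td\nu=I_N$. By the law of large numbers, some $p_1,\dots,p_M\in\supp\nu$ satisfy $\Sigma:=\sum_i\psi(p_i)\psi(p_i)^T\succeq\frac M2I_N$. Apply restricted invertibility to the vectors $\Sigma^{-1/2}\psi(p_i)$. After renumbering, we get distinct points $p_1,\dots,p_n$ with $\|\sum y_i\psi(p_i)\|^2\ge N\|y\|^2/8$.

Let $f_y=\sum_{i\le n}y_ik(\cdot-p_i)$. The variance of $\int f_yG\,d\nu$ is
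\[
\Big\|S\sum_iy_i\phi(p_i)\Big\|^2\ge\lambda_N^3\Big\|\sum_iy_i\psi(p_i)\Big\|^2\ge\beta^2\|y\|^2,\qquad\text{where }\beta=\frac{a^{3/2}}{\sqrt8\,N}.
\]
So the Gaussian vector $\big(\int k(\cdot-p_i)G\,d\nu\big)_{i\le n}$ is distributed as $\beta g$ plus an independent centered vector, where $g$ is standard Gaussian in $\R^n$. Define $\|v\|_*=\sup\{\ip vy:f_y\in\mathcal F_\nu\}$. For $J\subset[n]$, let $g_J$ be $g$ with the coordinates outside $J$ set to zero. Two applications of Jensen's inequality give
\begin{equation}\label{eq:dual}
\E\|g_J\|_*\le\E\|g\|_*\le\wid(\nu)/\beta .
\end{equation}

For each $I\subset[n]$, the coreset of $\{p_i:i\in I\}$ gives a vector $z_I$ with at most $n/100$ nonzero entries such that $|f_{\mathbf 1_I-z_I}|\le\eps n$ on $\supp\nu$. (Take $z_\emptyset=0$.) There are at most $2^{0.09n}$ possible supports, so at least $2^{0.91n}$ sets $I$ share one support $Z$. Since $\sum_{i\le n/4}\binom ni\le2^{0.82n}$, the Sauer--Shelah lemma shows that these sets shatter more than $n/4$ indices. In particular they shatter a set $J$ that is disjoint from $Z$ and has $|J|\ge n/5$.

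Given $g$, choose one of these sets with $I\cap J=\{j\in J:g_j>0\}$. Then
\[
\sum_{j\in J}\max\{g_j,0\}=\ip{g_J}{\mathbf 1_I-z_I}\le\eps n\,\|g_J\|_* .
\]
The left side has expectation at least $n/(5\sqrt{2\pi})$. By \eqref{eq:dual}, $\eps\ge c\beta/\wid(\nu)$.
\end{proof}

\paragraph{Two measures.}
The first measure lives on a hyperplane, and the second is concentrated on a thin slab around it. Both have densities with a small spectrum. Put $m=d-1$ and write $x=(u,z)\in\R^m\times\R$. Let $W\ge d^{C_2}$ for a large constant $C_2$, and let $\delta=W^{-1/2}$.

Fix a real even Schwartz function $\eta_*$ on $\R$ with $\int\eta_*^2=1$ and spectrum in $[-\frac12,\frac12]$. Let $U=[0,W]^m$ and $\sigma=\delta/\sqrt m$. Let $F$ be the convolution of $\mathbf 1_U$ with the probability density $\prod_{i\le m}\sigma\eta_*(\sigma u_i)^2$. Define
\[
\eta_0(u)=F(u)/\|F\|_2,\qquad\eta_1(z)=\sqrt\delta\,\eta_*(\delta z).
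\]
Each has $L^2$ norm $1$ and spectrum in the ball of radius $\delta$. Under both of our measures, $u$ has density $\eta_0^2$. Under $\nu_{\rm flat}$ we set $z=0$. Under $\nu_{\rm slab}$, the coordinate $z$ is independent of $u$ and has density $\eta_1^2$. In both cases $\E z^2\le CW$.

A shift by $v$ changes $\mathbf 1_U$ by at most $2W^{m-1}\|v\|_1$ in $L^1$. Since $0\le F\le1$, it follows that
\[
\|F^2-\mathbf 1_U\|_1\le2\|F-\mathbf 1_U\|_1\le CW^{m-1}m/\sigma\le W^m/8 .
\]
So $W^m/2\le\|F\|_2^2\le W^m$. If $\|v\|\le W/(4m)$, then $U\cap(U-v)$ has volume at least $\frac34W^m$. Hence
\begin{equation}\label{eq:window}
\eta_0^2\le2W^{-m},\qquad\int\eta_0(u)^2\eta_0(u+v)^2du\ge\tfrac12W^{-m}\quad\text{for }\|v\|\le W/(4m).
\end{equation}

\begin{lemma}\label{lem:eigen}
Let $\Lambda=V_m(W/2\pi)^m$. There is a constant $c_1>0$ such that, for both measures, at least $c_1\Lambda$ eigenvalues of $T$ are at least $c_1/\Lambda$.
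\end{lemma}

\begin{proof}
Let $\omega(\xi)=\sqrt{1-\|\xi\|^2}$. Projecting the sphere to $\R^m$ gives
\[
k(u,z)=\int_{\|\xi\|<1}e^{i\ip\xi u}\cos(z\omega(\xi))\,\rho(\xi)\,d\xi,\qquad\rho(\xi)=\frac2{d\,V_d\,\omega(\xi)} .
\]
On the shell $\frac1{8d}\le1-\|\xi\|\le\frac1{2d}$ we have $\frac1{8d}\le\omega^2\le\frac1d$. Also $V_d/V_m=\int_{-1}^1(1-t^2)^{m/2}dt\le\sqrt{2\pi/m}$. So $\rho\ge1/(2V_m)$ on the shell.

Let $h:\R^m\to[0,1]$ be radial and $8d$-Lipschitz, vanish outside the shell, and equal $1$ where $\frac1{4d}\le1-\|\xi\|\le\frac3{8d}$. Then $\int h^2\ge cV_m$. Define $k_0$ by the formula above with $h/(2V_m)$ in place of $\rho$, and let $T_0$ be its operator on $L^2(\nu)$. Both $k_0$ and $k-k_0$ are positive definite, so $0\preceq T_0\preceq T$. It suffices to prove the lemma for $T_0$.

For $f\in L^2(\nu)$, Jensen's inequality in $z$, Plancherel's identity in $u$, and \eqref{eq:window} give
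\[
\ip f{T_0f}\le\frac1{2V_m}\,\E_z\int\Big|\int f(u,z)\eta_0(u)^2e^{-i\ip\xi u}du\Big|^2d\xi
=\frac{(2\pi)^m}{2V_m}\,\E_z\int f^2\eta_0^4\,du\le\frac{\|f\|_{L^2(\nu)}^2}\Lambda .
\]
Thus every eigenvalue of $T_0$ is at most $1/\Lambda$.

Next let $\zeta$ be the difference of two independent copies of $z$. Then $\E\cos^2(\zeta\omega)=\frac12+\frac12|\E e^{2iz\omega}|^2\ge\frac12$. We also have $\E\zeta^2\le CW$, and $\|\nabla\omega\|^2\le8d$ on the shell. Plancherel's identity gives
\begin{align*}
\E\int k_0(v,\zeta)^2dv&=\frac{(2\pi)^m}{4V_m^2}\,\E\int h^2\cos^2(\zeta\omega)\,d\xi\ \ge\ c\,\frac{(2\pi)^m}{V_m},\\
\E\int\|v\|^2k_0(v,\zeta)^2dv&=\frac{(2\pi)^m}{4V_m^2}\,\E\int\|\nabla(h\cos(\zeta\omega))\|^2d\xi\ \le\ Cd^2W\,\frac{(2\pi)^m}{V_m}.
\end{align*}
So the region $\|v\|>W/(4m)$ carries at most a fraction $Cd^4/W\le\frac12$ of the first integral. By \eqref{eq:window},
\[
\tr T_0^2=\iint k_0(x-x')^2\,d\nu(x)\,d\nu(x')\ge2c_1/\Lambda
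\]
for some constant $c_1>0$. Since $\tr T_0\le1$, the eigenvalues below $c_1/\Lambda$ contribute at most $c_1/\Lambda$ to $\tr T_0^2$. Each of the others contributes at most $1/\Lambda^2$, so there are at least $c_1\Lambda$ of them.
\end{proof}

Trivially $\wid(\nu)\le1$. The gain in the next lemma is the source of both logarithms.

\begin{lemma}\label{lem:width}
$\wid(\nu_{\rm slab})\le C/\sqrt{\log W}$ and $\wid(\nu_{\rm flat})\le C/\sqrt{d\log d}$.
\end{lemma}

\begin{proof}
For the slab, work in $\R^d$, put $\eta=\eta_0\eta_1$, and let $\xi$ be a uniform unit vector. In the flat case, restrict all functions to $\R^m$, put $\eta=\eta_0$, and let $\xi$ be the projection of a uniform unit vector to $\R^m$. In both cases $d\nu=\eta^2dx$ and $k(x)=\E e^{i\ip\xi x}$, and $\eta$ has spectrum in the ball of radius $2\delta$. Let $\Xi$ be the support of $\xi$, which is the unit sphere or the unit ball. Let $S_j$ be the sum of $j$ independent copies of $\xi$, and set
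\[
q_j=\Pr[\operatorname{dist}(S_j,\Xi)\le4\delta].
\]

For $\tau>0$ define
\[
Y=e^{-\tau^2/2}\sinh(\tau G),\qquad Y'=Y-\tau G .
\]
The Gaussian moment generating function gives $\E|Y(x)|\le1$, $\E Y(x)Y(x')=\sinh(\tau^2k(x-x'))$ and $\E Y(x)G(x')=\tau k(x-x')$. So $Y'$ has covariance function
\[
\sinh(\tau^2k(x))-\tau^2k(x)=\sum_{j=3,5,\dots}\frac{\tau^{2j}}{j!}\,\E e^{i\ip{S_j}x}.
\]
Consequently $\E|\widehat{Y'\eta}(\zeta)|^2=\sum_{j=3,5,\dots}\frac{\tau^{2j}}{j!}\E|\hat\eta(\zeta-S_j)|^2$. Let $\Pi$ be the orthogonal projection of $L^2(dx)$ onto the functions whose spectrum is within $2\delta$ of $\Xi$. Integrating over these frequencies $\zeta$ gives
\[
\E\|\Pi(Y'\eta)\|_2^2\le\sum_{j\ge3}\frac{\tau^{2j}}{j!}\,q_j .
\]
Every $f\in\mathcal F_\nu$ has spectrum in $\Xi$, so $\Pi(f\eta)=f\eta$. Also $\|f\eta\|_2\le1$. Therefore
\[
\tau\int fG\,d\nu=\int fY\,d\nu-\ip{f\eta}{\Pi(Y'\eta)}\le\int|Y|\,d\nu+\|\Pi(Y'\eta)\|_2 .
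\]
The right side does not depend on $f$. Taking expectations, we conclude that
\begin{equation}\label{eq:key}
\sum_{j\ge3}\frac{\tau^{2j}}{j!}\,q_j\le1\quad\Longrightarrow\quad\wid(\nu)\le\frac2\tau .
\end{equation}

\emph{The slab.} Apply \eqref{eq:interval} to the last summand of $S_{j-1}$, conditionally on the others. This gives $\Pr[\|S_{j-1}\|<\sqrt\delta]\le C\sqrt d\,\delta^{1/4}$. Now fix $S_{j-1}$ with $\|S_{j-1}\|\ge\sqrt\delta$, and let $\xi$ be the next summand. The event defining $q_j$ implies
\[
\big|\,\|S_{j-1}\|^2+2\ip{S_{j-1}}\xi\,\big|=\big|\,\|S_j\|^2-1\,\big|\le12\delta .
\]
This confines the component of $\xi$ along $S_{j-1}$ to an interval of length $12\sqrt\delta$. Using \eqref{eq:interval} again, $q_j\le C\sqrt d\,W^{-1/8}\le W^{-1/16}$. So \eqref{eq:key} applies with $\tau^2=\frac1{16}\log W$.

\emph{The hyperplane.} Since $\wid(\nu)\le1$, we may assume that $d$ exceeds a large constant. Let $j_0=\lfloor d^{1/3}\rfloor$ and $j\le j_0$. Generate the $j$ unit vectors as $Z_i/\|Z_i\|$ with independent $Z_i\sim N(0,I_d/d)$. By Chebyshev's inequality for $\|Z_i\|^2$, with probability at least $2^{-j}$ all the norms $\|Z_i\|$ are within $2/\sqrt d$ of $1$. This event is independent of $S_j$. On it, $S_j$ is within $0.01$ of the projection of $\sum_iZ_i$ to $\R^m$, whose density is at most $(d/(2\pi j))^{m/2}$. Hence, for every $v\in\R^m$,
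\[
\Pr[\|S_j-v\|\le1.01]\le2^j\,V_m\,1.02^m\Big(\frac d{2\pi j}\Big)^{m/2}\le2^j\Big(\frac{2.9}j\Big)^{m/2}.
\]
For $3\le j\le j_0$ this gives $q_j\le2^j(2.9/3)^{m/2}$. For $j>j_0$, condition on all but $j_0$ of the summands to get $q_j\le2^{j_0}(2.9/j_0)^{m/2}\le d^{-d/7}$. With $\tau^2=\frac18d\log d$, the sum in \eqref{eq:key} is at most
\[
j_0(2\tau^2)^{j_0}(2.9/3)^{m/2}+d^{d/8}d^{-d/7}\le1 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lower}
There is a constant $C_3$ such that the following holds for all $d\ge2$ and $\eps\le d^{-C_3d}$.
\begin{enumerate}
\item[(a)] For the kernel $\Psi_d(\|x-y\|)\in\Rad(d,d)$, there is a finite $P\subset\R^d$ all of whose weighted $\eps$-KDE coresets have size $\Omega\big(\frac1\eps\sqrt{d\log d+\frac1d\log\frac1\eps}\big)$.
\item[(b)] For the kernel $\Psi_{d+1}(\|x-y\|)\in\Rad(d,d+1)$, there is a finite $P\subset\R^d$ all of whose weighted $\eps$-KDE coresets have size $\Omega(\frac1\eps\sqrt{d\log d})$.
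\end{enumerate}
\end{theorem}

\begin{proof}
Take either $\nu=\nu_{\rm flat}$ and $t=\sqrt{d\log d}$, or $\nu=\nu_{\rm slab}$ and $t=\sqrt{\log(1/\eps)/d}$. Choose $W$ so that $\Lambda=c_2t/\eps$, where $c_2$ is a small constant. We take $C_3$ large in terms of $c_1$, $c_2$ and $C_2$. Since $V_m\le2^m$, we then have $W\ge\Lambda^{1/m}\ge\eps^{-1/(2d)}\ge d^{C_2}$, and also $N=\lceil c_1\Lambda\rceil\ge4$.

Lemma~\ref{lem:eigen} gives $\lambda_N\ge c_1^2/N$, and Lemma~\ref{lem:width} gives $\wid(\nu)\le C/t$. Suppose that every finite subset of $\supp\nu$ had a weighted coreset of size at most $N/800$ with error at most $\eps$ on $\supp\nu$. Lemma~\ref{lem:criterion} would give $\eps\ge ct/\Lambda=c\eps/c_2$, where $c$ does not depend on $c_2$. This is false for $c_2<c$. So some subset of $\supp\nu$ needs $\Omega(t/\eps)$ points. The larger of the two values of $t$ proves (a).

For $\nu_{\rm flat}$, both the data and the queries lie in a hyperplane. Using this case in dimension $d+1$, and enlarging $C_3$, proves (b).
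\end{proof}

\section{Lower Bound without Radial Symmetry}\label{sec:general}

We now show that the bound of~\cite{PT} cannot be improved under its own hypotheses. The construction plants the vertices of random polytopes, in the manner of Gluskin~\cite{Glu}, into a kernel.

\begin{theorem}\label{thm:general}
For every $d\ge1$ there is a strictly positive definite kernel on $\R^d$, with $K(x,x)=1$, that is $C$-Lipschitz, has $C$-bounded influence, and has the following property. For every $\eps\le c$, there is a finite $P\subset\R^d$ all of whose weighted $\eps$-KDE coresets have size $\Omega\big(\min\{\frac1\eps\sqrt{d\log\frac1\eps},\frac1{\eps^2}\}\big)$.
\end{theorem}

\begin{proof}
We build one gadget for each integer $n$ above a large constant. Put $t_n^2=\min\{n,d\log n\}$.

\emph{The vectors.} Take the standard basis of $\R^n$ together with $\lceil n^2e^{t_n^2/9}\rceil$ independent uniform unit vectors $u_r\in\R^n$. There are at most $n^{3+d/9}$ vectors in all. For a fixed unit vector $y$ and $0\le s\le\sqrt n$,
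\[
\Pr\big[\ip{u_r}y\ge s/(2\sqrt n)\big]\ge ce^{-s^2}.
\]
To see this, normalize a standard Gaussian vector whose component along $y$ lies in $[s,s+1]$ and whose remaining part has squared norm at most $2n$. Take $s=t_n/3$. The probability that no $u_r$ satisfies the inequality is at most $e^{-cn^2}$. The sphere has a $(1/n)$-net of size $(3n)^n$. So with high probability
\begin{equation}\label{eq:polytope}
\max_r|\ip{u_r}y|\ge\frac{t_n}{12\sqrt n}\|y\|\qquad\text{for all }y\in\R^n .
\end{equation}
If $n\ge d^3$, the number of vectors is $\exp(O(n^{1/3}\log n))$, while a given inner product exceeds $n^{-1/4}$ in absolute value with probability at most $2e^{-\sqrt n/2}$. In that case we may also require that all inner products of distinct vectors are at most $n^{-1/4}$ in absolute value. Fix such vectors.

\emph{The sites.} A maximal $1$-separated subset of a cube of side $L$ in $\R^d$ has at least $L^d/V_d\ge(L\sqrt d/5)^d$ points. So we can assign the vectors to $1$-separated \emph{sites} in an axis-parallel cube of side $L$. If $n\ge d^3$, take $L=5n^4$. If $n<d^3$, then $n^{3+d/9}\le2^{9d}d^{d/2}$, and $L=5\cdot2^9$ suffices. Place the cubes of different gadgets at distance at least $1$ from each other, and put their vectors in mutually orthogonal subspaces. For a site $z$ with vector $u$, let $v_z=(u+e_z)/\sqrt2$, where the $e_z$ are orthonormal and orthogonal to all those subspaces.

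\emph{The kernel.} Let $z(x)$ be a site nearest to $x$, and let $\alpha(x)=\frac\pi2(1-2\|x-z(x)\|)_+$. Let $\phi_0$ be a feature map of $e^{-\|x-y\|^2}$. Define $K(x,y)=\ip{\phi(x)}{\phi(y)}$, where
\[
\phi(x)=\sin\alpha(x)\,v_{z(x)}\ \oplus\ \cos\alpha(x)\,\phi_0(x).
\]
These are unit vectors. The map $\phi$ is $C$-Lipschitz, because $\alpha$ vanishes outside disjoint open balls around the sites. The vectors $\phi(x)$ are linearly independent: in a linear relation, the $\phi_0$ component forces the coefficients of non-sites to vanish, and the $e_z$ components then do the same for sites. So $K$ is strictly positive definite and Lipschitz.

Let $r=\|x-y\|_\infty>1$, so that $x$ and $y$ do not lie in the same ball. Then $|K(x,y)|\le e^{-r^2}$, unless they lie in the balls of two sites $z\ne z'$ of one gadget. In that case $|K(x,y)|\le\max\{e^{-r^2},|\ip{v_z}{v_{z'}}|\}$ and $r\le L+1$. If $n<d^3$, the inner product is at most $\frac12$ and $r\le C$. If $n\ge d^3$, it is at most $n^{-1/4}$ and $r\le n^5$. In all cases $|K(x,y)|\le r^{-1/C}$, so $K$ has $C$-bounded influence.

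\emph{The error.} Let $P$ consist of the $n$ sites that carry the standard basis of the $n$th gadget. Consider a weighted coreset of size at most $n/2$. The difference $y$ between the uniform weights and its weights has $\|y\|\ge1/\sqrt{2n}$. The error at the site of $u_r$ is $\frac12|\ip{u_r}y|$. By \eqref{eq:polytope}, at some site it is at least
\[
c\,t_n/n=c\min\big\{1/\sqrt n,\ \sqrt{d\log n}/n\big\}.
\]
Choose $n=\lfloor c'\min\{\frac1\eps\sqrt{d\log\frac1\eps},\frac1{\eps^2}\}\rfloor$ for a small constant $c'$. Once $\eps$ is below a constant we have $n\ge\eps^{-1/2}$, and the error exceeds $\eps$.
\end{proof}

\section{Applications to Specific Kernels}

\paragraph{The sinc kernel.}
The kernel $\sin(\alpha\|x-y\|)/(\alpha\|x-y\|)$ is a rescaling of $\Psi_3$, so it lies in $\Rad(3,3)$ and in $\Rad(2,3)$. Corollary~\ref{cor:upper} and Theorem~\ref{thm:lower} settle $d=3$ and $d=2$. For $d=1$, embed the line in the plane for the upper bound, and use widely spaced points for the lower bound.

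\begin{corollary}
For the sinc kernel with any bandwidth, the worst-case size of a smallest $\eps$-KDE coreset is $\Theta(1/\eps)$ in $\R$ and $\R^2$, and $\Theta(\frac1\eps\sqrt{\log\frac1\eps})$ in $\R^3$.
\end{corollary}

In particular, the polynomial-time construction of~\cite{PT} has optimal size for the sinc kernel in $\R^3$.

\paragraph{Kernels with a spare dimension.}
The Mat\'ern kernels, the kernels $(1+\|x-y\|^2)^{-a}$ with $a>0$, and the kernels $\exp(-\|x-y\|^a)$ with $0<a\le2$ are positive definite in every dimension. They include kernels that are not Lipschitz and kernels with very slow decay, as well as the Gaussian and Laplace kernels. Corollary~\ref{cor:upper} gives size $O(\sqrt{d\log d}/\eps)$ for all of them, and for all mixtures of their rescalings, with one absolute constant.

\paragraph{Kernels on the line.}
The hypothesis $d\ge2$ cannot be dropped: the worst case over $\Rad(1,1)$ is $\Theta(1/\eps^2)$. To see this, take rationally independent frequencies $\omega_\sigma$ for $\sigma\in\{-1,+1\}^n$, and let $k(x)=2^{-n}\sum_\sigma\cos(\omega_\sigma x)$. By Kronecker's theorem there are points $p_1,\dots,p_n$ with $|e^{-i\omega_\sigma p_j}-\sigma_j|\le1/(10\sqrt n)$ for all $\sigma$ and $j$. Kronecker's theorem and Khintchine's inequality then give
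\[
\sup_x\sum_jy_jk(x-p_j)=2^{-n}\sum_\sigma\Big|\sum_jy_je^{-i\omega_\sigma p_j}\Big|\ge\frac{\|y\|}{\sqrt2}-\frac{\|y\|}{10}.
\]
So every weighted coreset of size at most $n/2$ has error $\Omega(1/\sqrt n)$.

\section{Conclusion}

We determined the optimal coreset size for radial positive definite kernels when $\eps\le d^{-Cd}$, and for Lipschitz positive definite kernels of bounded influence for all $d$ and $\eps$. In general the factor $\sqrt{\log(1/\eps)}$ is necessary. Radial symmetry reduces the coefficient of $\log(1/\eps)$ under the root from $d$ to $1/d$, and one spare dimension reduces it to zero.

Three questions are not answered here. First, for $\eps>d^{-Cd}$ our bounds for radial kernels leave a gap of $O(\sqrt{\log d})$. Second, Lemma~\ref{lem:balance} is not constructive, and an efficient version would be the main step toward a polynomial-time form of Corollary~\ref{cor:upper}. Finally, our lower bounds use $Q\subset P$, as does the lower bound of~\cite{PT}. We do not know whether freely placed centers can avoid the logarithm for the sinc kernel.

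\end{document}
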